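# What Is a Task-Blind Ranking Worth? A Reverse Steinitz Lemma for Global-to-Local Data Mixture Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Global-to-local methods such as DUET score the training data in each domain once, without seeing the evaluation task, and use task feedback to tune the mixing ratio. How much of the gain of the best training subset can this recover, if both the scores and the ratio are chosen as well as possible? We answer this question in the influence-function model, where each data point has an influence vector in $\mathbb R^p$ and a fixed fraction of the data is selected. With given domains, the best guarantee valid for all tasks is a fraction $\Theta(\sqrt{\log p}/p^{3/2})$ of the optimal gain, whatever the number of domains. Randomizing the rankings raises this to $\Theta(1/\sqrt p)$ in expectation. We also determine both guarantees, for every number of domains, when the domains may be redesigned. The main tool is a sharp *reverse Steinitz lemma*: a divisible zero-sum family of vectors can be ordered so that the convex hull of its partial sums contains $c\sqrt{\log p}/p^{3/2}$ times the set of all its subset sums.

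## 1 Introduction

Which training examples are useful depends on the task on which the model will be evaluated. When evaluation data is available, we can estimate each example's influence on it and keep the most helpful examples (Koh & Liang, 2017; Xia et al., 2024).

Chen et al. (2025) study the harder setting of an *unseen* task, which returns only scalar feedback. Their algorithm DUET tunes the mixing ratio of $n$ domains by Bayesian optimization. It fills each domain's quota using influence scores that are computed beforehand and reused for every ratio. Their Theorem 3.1 shows that optimizing over ratios loses nothing if the best subset is found at each ratio. The best subset, however, depends on the task, and the stored scores do not. This raises a question: *what fraction of the best subset's gain can task-blind rankings guarantee, once the ratio is tuned perfectly?*

This paper determines that fraction up to constant factors, for any fixed selection rate. Let $p$ be the dimension of the influence vectors and let

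$$\kappa(n)\triangleq\min\{1,\sqrt{(\log n)/p}\}.$$

The orders of the best guarantees that hold for all data pools are as follows.

| | One design for all tasks | Random design, in expectation |
|---|---|---|
| Domains given, rankings designed | $\sqrt{\log p}\,/\,p^{3/2}$ | $1/\sqrt p$ |
| Domains and rankings designed | $\min\{1,n/p\}\,\kappa(n+p)$ | $\kappa(n)$ |

**Related works.** Linear models of subset performance are standard in data attribution (Ilyas et al., 2022). Baniecki et al. (2026) treat data mixing as such a model with domains as units, and Kolossov et al. (2023) analyze score-based subsampling statistically. Closest in motivation, Ge et al. (2025) regroup data into new domains and bound the gain from exchanging points between two domains in terms of their radii and separation. We know of no earlier minimax analysis of rankings that are reused across tasks.

Our question is also geometric. The Steinitz lemma orders vectors so that their partial sums stay small (Grinberg & Sevastyanov, 1980), whereas we need them to become large in every direction. Talagrand (1990) and Reis & Rothvoss (2026) approximate a zonotope by $O(p\log p)$ and $O(p)$ segments, respectively. They scale segments up, which would mean repeating data. Fu (2026) merges nearly parallel segments instead, using a net of directions whose size is exponential in $p$. Barvinok (2014) approximates a symmetric body by a polytope with few vertices, but these vertices need not come from nested subsets.

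Two of our techniques have direct precedents. We take from Reis & Rothvoss (2026) the idea of certifying an inclusion by the volume of a Minkowski difference, and use it as a stepwise potential in the spirit of Batson et al. (2012). Our impossibility proof adapts Nazarov's argument that a curve whose convex hull contains the unit ball has length $\Omega(p^{3/2})$ (see Ghomi & Wenk, 2024, and also Bansal et al., 2023).

Our contributions are:

- We prove a reverse Steinitz lemma of sharp order (Sec. 3.1).
- We show that any pool splits into $m\ge Cp$ cells that retain a fraction $c\,\kappa(m)$ of its influence in every direction, with no point used more than once (Sec. 3.3).
- We prove matching upper and lower bounds for all four entries of the table (Sec. 4).

## 2 Preliminaries

Throughout, $p\ge2$, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between occurrences. We write $\sigma_p\triangleq\sqrt{\log p}/p^{3/2}$.

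### 2.1 The influence model

A *pool* is a probability space $(\Omega,\mu)$, possibly finite, with an integrable map $v:\Omega\to\mathbb R^p$ of mean zero. For measurable $\psi:\Omega\to[0,1]$, write $\mu(\psi)=\int\psi\,d\mu$ and $v(\psi)=\int\psi v\,d\mu$. Sets are identified with their indicators.

Fix a selection rate $\rho\in(0,1/3]$. A *selection* is a function $\psi$ of inclusion probabilities with $\mu(\psi)=\rho$. Let $\theta_0$ minimize the training loss on the whole pool, with Hessian $H$, and let $v(z)=-H^{-1}\nabla\ell(z,\theta_0)$. To first order, training on $\psi$ gives the parameters $\theta_0+v(\psi)/\rho$.

A *task* is therefore a vector $\tau=-\nabla\mathcal L_{\rm eval}(\theta_0)\in\mathbb R^p$. We define the gain over uniform sampling, and its optimum, by

$$G_\tau(\psi)\triangleq\tau\cdot v(\psi)/\rho,\qquad \mathrm{OPT}(\tau)\triangleq\max_{\mu(\psi)=\rho}G_\tau(\psi).$$

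This model is exact when training estimates a mean under squared loss and the evaluation loss is linear.

With the seminorm $\|\tau\|\triangleq\int|\tau\cdot v|\,d\mu$, we have

$$\|\tau\|/2\le \mathrm{OPT}(\tau)\le\|\tau\|/(2\rho).\tag{1}$$

The upper bound holds because $\int(\tau\cdot v)_+\,d\mu=\|\tau\|/2$. For the lower bound, select $\rho(1+1_A-\mu(A))$ with $A=\{\tau\cdot v>0\}$.

A *standard pool* is one in which $v$ is standard Gaussian or uniform on $\{\pm1\}^p$.

### 2.2 Problem setting: rankings for an unseen task

*Domains* are functions $d_1,\dots,d_n:\Omega\to[0,1]$ that sum to one. Indicators give ordinary disjoint datasets, and fractional values represent random assignment.

A *ranking* of a domain $d$ is a pointwise nondecreasing family $(\psi_s)_{0\le s\le\mu(d)}$ that runs from $0$ to $d$ and satisfies $\mu(\psi_s)=s$. It specifies what is selected when the domain's quota is $s$. This covers top-score selection, greedy selection, and influence-weighted sampling without replacement. The *uniform* ranking is $\psi_s=s\,d/\mu(d)$.

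A *design* consists of domains and one ranking $(\psi_{j,s})_s$ for each. It may depend on the whole pool but not on $\tau$. The best gain available to any optimizer of the mixing ratio is

$$\mathrm{MIX}(\tau)\triangleq\max_r\ G_\tau\Big(\sum_j\psi_{j,\rho r_j}\Big),$$

where $r$ ranges over probability vectors with $\rho r_j\le\mu(d_j)$.

A design *secures* $\lambda$ if $\mathrm{MIX}(\tau)\ge\lambda\,\mathrm{OPT}(\tau)$ for every $\tau$. A random design secures $\lambda$ *in expectation* if $\mathbb E\,\mathrm{MIX}(\tau)\ge\lambda\,\mathrm{OPT}(\tau)$ for every fixed $\tau$.

## 3 Constructing Rankings for an Unseen Task

### 3.1 Reformulation as a reverse Steinitz problem

A ranking of the whole pool traces a closed curve $s\mapsto v(\psi_s)$ of partial sums. Feedback decides where on this curve to stop, so a useful curve must travel far in every direction.

**Theorem 3.1 (reverse Steinitz lemma).** *Every pool has a ranking $(\psi_s)_{0\le s\le1}$ such that*

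$$\max_s\ \tau\cdot v(\psi_s)\ge c\,\sigma_p\|\tau\|\qquad\text{for all }\tau.$$

*Conversely, every ranking of a standard pool admits a $\tau\ne0$ with $\max_s|\tau\cdot v(\psi_s)|\le C\sigma_p\|\tau\|$.*

The proof is in App. A.4. The set $\{v(\psi):0\le\psi\le1\}$ has support function $\|\tau\|/2$, so the first claim is the inclusion stated in the abstract.

Known polytope approximations give the weaker order $p^{-3/2}$: approximate this set within a factor $O(\sqrt p)$ using $O(p)$ vertices, and devote an equal share of the pool to each vertex. To reach the sharp order, we split the pool into small cells of points with correlated influences.

### 3.2 Random cells for a fixed task

**Theorem 3.2.** *For every pool and every integer $Q\ge2$, there is a finitely supported random partition $S_1,\dots,S_Q$ of $\Omega$, with empty cells allowed, such that*

$$\mathbb E\sum_j|\tau\cdot v(S_j)|\ge c\,\kappa(Q)\|\tau\|\qquad\text{for all }\tau.$$

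The proof (App. A.2) replaces any distribution of tasks by $p$ representative tasks. It then encodes the $p$ signs of each point's influences by at most $\log_2Q$ majority votes.

### 3.3 Fixed cells for all tasks

**Theorem 3.3.** *There is an absolute integer $C_0$ with the following property. For every pool and every integer $m\ge C_0p$, there are cells $\phi_1,\dots,\phi_m:\Omega\to[0,1]$ that sum to one and satisfy*

$$\sum_i|\tau\cdot v(\phi_i)|\ge c\,\kappa(m)\|\tau\|\qquad\text{for all }\tau.$$

The proof (App. A.3) draws cells from Theorem 3.2 one at a time. A volume potential steers the draws towards neglected directions. The draws are reweighted to be unbiased, which keeps the total use of each data point under control.

### 3.4 Assembling the ranking

**Algorithm 1 (out-and-back ranking).** The input is a list of cells $\phi_1,\dots,\phi_\ell$ with sum $d$.

1. Add $\phi_1/2,\dots,\phi_\ell/2$ in this order, each at a uniform rate.
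2. Add the remaining halves in the reverse order.

Let $P_i=\sum_{k\le i}\tau\cdot v(\phi_k)$. Along this ranking, $\tau\cdot v(\psi_s)$ takes the values $P_i/2$ and $P_\ell-P_k/2$ for all $0\le i,k\le\ell$. Their average is $P_\ell/2+(P_i-P_k)/4$. Taking $i$ and $k$ adjacent, in the better order, gives

$$\max_s\ \tau\cdot v(\psi_s)\ge\tfrac12\,\tau\cdot v(d)+\tfrac14\max_i|\tau\cdot v(\phi_i)|.\tag{2}$$

## 4 Theoretical Analysis

### 4.1 Given domains

We begin with DUET's setting, in which only the rankings can be chosen.

**Theorem 4.1.** *Let $n\ge2$.*

*(a) For every pool and any $n$ domains of mass at most $1/2$ each, some rankings secure $c\rho\,\sigma_p$, and some random rankings secure $c\rho/\sqrt p$ in expectation.*

*(b) There is a pool with $n$ disjoint domains of equal mass on which no rankings secure more than $C\sigma_p$, and no random rankings secure more than $C/\sqrt p$ in expectation.*

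The proof is in App. A.5. Ordinary rankings need not secure any positive fraction. Suppose that $v\sim N(\bar v,\Sigma)$ within a domain, and that its ranking depends only on one linear score $w\cdot v$. Its curve then stays in the span of $\bar v$ and $\Sigma w$. With $n<p/2$ such domains, all nondegenerate, some task has $\mathrm{MIX}(\tau)=0<\mathrm{OPT}(\tau)$.

### 4.2 Designed domains

**Theorem 4.2.** *Let $n\ge2$ and $\lambda_{n,p}\triangleq\min\{1,n/p\}\,\kappa(n+p)$.*

*(a) Every pool has a design with $n$ domains that secures $c\rho\,\lambda_{n,p}$, and a random design with $n$ domains that secures $c\rho\,\kappa(n)$ in expectation.*

*(b) There is a pool on which no such design secures more than $C\lambda_{n,p}$, and no such random design secures more than $C\kappa(n)$ in expectation.*

The proof is in App. A.6. It also identifies when local selection matters in the worst case. For $n\le p$, uniform rankings secure nothing on a full-dimensional pool, because the vectors $v(d_j)$ span at most $n-1$ dimensions. For $n\ge C_0p$, our construction attains the optimal order with uniform rankings.

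## 5 Practical Considerations

**Indivisible data.** For $v_1,\dots,v_N\in\mathbb R^p$ with sum zero, there is a permutation $\pi$ such that, for all $\tau$,

$$\max_k\sum_{i\le k}\tau\cdot v_{\pi(i)}\ge c\,\sigma_p\sum_i|\tau\cdot v_i|-Cp^2\max_i|\tau\cdot v_i|.$$

Indeed, the ranking of Theorem 3.1 has $2C_0p$ blocks. Consider the polytope of fractional assignments of points to blocks that preserve every block's vector sum. A vertex of it has at most $N+2C_0p^2$ nonzero entries, so it splits at most $2C_0p^2$ points. Assigning those points arbitrarily proves the claim.

**Best-of-$k$ sampling.** DUET keeps the best of $k$ sampled subsets in each of $T$ rounds. Suppose that $|\tau\cdot v|\le B$ and that each run draws its $M$ points independently, those of domain $j$ with density proportional to $\psi_{j,\rho r_j}$. Hoeffding's lemma, applied conditionally on the past, bounds the expected best gain by

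$$\mathrm{MIX}(\tau)+B\sqrt{2\log(kT)/M}.$$

On a fixed pool, closing a fixed gap in this way takes exponentially many runs in $M$.

**Letting feedback change the scores.** In our model, $p+1$ exact evaluations at suitable selections determine the function $\tau\cdot v$. Ranking by this function attains $\mathrm{OPT}(\tau)$. The losses in Sec. 4 thus come from freezing the rankings, and scalar feedback is enough to avoid them.

**Quantizing distributions.** Let $P_0,\dots,P_p$ be distributions dominated by $\mu$, and apply Theorem 3.3 with $v=(d(P_k-P_0)/d\mu)_{k=1}^p$. This gives a channel with $m\ge C_0p$ outputs that retains a fraction $c\,\kappa(m)$ of the total variation distance between *any* two mixtures of the $P_k$. It complements the reverse data processing inequalities of Pensia et al. (2022) for a single pair.

## 6 Conclusion and Limitations

We determined how much task-blind rankings can recover when feedback controls only the mixing ratio. The bounds match in $n$ and $p$. They differ by a factor of order $\rho$, and we leave the regime $\rho\to0$ open. Our results concern the first-order influence model, nested selectors, and worst-case pools and tasks, so they do not contradict DUET's empirical gains. The constructions are existence proofs with no claim of computational efficiency, and we report no experiments.

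## A Proofs

### A.1 Volume inequalities

All segments and convex bodies below are symmetric about the origin, and bodies have nonempty interior. A zonotope is a finite sum of segments. The Minkowski difference $K\ominus L=\{x:x+L\subseteq K\}$ satisfies $(K\ominus L)+L\subseteq K$. Everything in App. A.1–A.3 also holds for $p=1$.

For a body $K$ and a zonotope $L$, define

$$D_K(L)\triangleq\frac{d}{ds}\Big|_{s=0^+}\log\mathrm{vol}(K+sL).$$

We use the following standard facts (Schneider, 2014, Chs. 5 and 7).

- $D_K$ is additive and positively homogeneous in $L$.
- For a segment $I$, $\mathrm{vol}(K+I)=(1+D_K(I))\,\mathrm{vol}(K)$. Here $D_K(I)\,\mathrm{vol}(K)$ is the length of $I$ times the volume of the projection of $K$ along $I$.
- Log-volume is concave under Minkowski combinations (Brunn–Minkowski).
- $(\mathrm{vol}\,L/\mathrm{vol}\,K)^{1/p}\le D_K(L)/p$ (Minkowski's first inequality).

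**Lemma A.1.** *For a body $K$, a zonotope $L$ and a segment $I$:*

*(a) $\mathrm{vol}(K\ominus L)\ge(1-D_K(L))\,\mathrm{vol}(K)$.*

*(b) $\log\mathrm{vol}(K+L)-\log\mathrm{vol}(K)\ge D_{K+L}(L)$.*

*(c) $D_{K+I}(L)\le2D_K(L)$.*

*Proof.* (a) Subtract the segments $J$ of $L$ one at a time. Each subtraction shortens every chord parallel to $J$ by at most the length of $J$. The current set lies in $K$, so it loses volume at most $D_K(J)\,\mathrm{vol}(K)$.

(b) This follows from the concavity of $s\mapsto\log\mathrm{vol}(K+sL)$.

(c) This is a case of Fenchel's classical inequality for mixed volumes. By additivity, we may take $L$ to be a segment. Then

$$\mathrm{vol}(K+sI+tL)/\mathrm{vol}(K)=1+\alpha s+\beta t+\gamma st\qquad(s,t\ge0),$$

with $\alpha=D_K(I)$ and $\beta=D_K(L)$. The logarithm of this function is concave. Its Hessian at the origin has diagonal entries $-\alpha^2,-\beta^2$ and off-diagonal entry $\gamma-\alpha\beta$, so $\gamma\le2\alpha\beta$. Hence $D_{K+I}(L)=(\beta+\gamma)/(1+\alpha)\le2\beta$. ∎

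### A.2 Proof of Theorem 3.2

Our first lemma selects representative tasks. With $O(p)$ segments in place of $p$, it follows from Reis & Rothvoss (2026). We give a direct proof.

**Lemma A.2.** *Let $Z=\sum_x\pi(x)I_x\subset\mathbb R^p$, where $\pi$ is a finitely supported distribution and the $I_x$ are segments. There are indices $x_1,\dots,x_p$ and weights $w_t\ge0$ with $\sum_tw_tI_{x_t}\subseteq Z$ and $\sum_tw_t\ge1/16$.*

*Proof.* The case $Z=\{0\}$ is trivial. Otherwise, by working in the span of $Z$ and padding with zero weights, we may assume that $Z$ is a body.

Let $K_0=Z$. For $t=1,\dots,p$, put $K^+=K_{t-1}+Z/p$ and $\Phi=D_{K^+}(Z)$. By Lemma A.1(b), passing to $K^+$ raises the log-volume by at least $\Phi/p$.

- If $\Phi>2p$, set $K_t=K^+$ and $w_t=0$.
- Otherwise, choose $x_t$ with $D_{K^+}(I_{x_t})\le\Phi$, which exists by averaging. Set $w_t=1/(8p)$ and $K_t=K^+\ominus2w_tI_{x_t}$. By Lemma A.1(a), the subtraction lowers the log-volume by at most $-\log(1-\Phi/(4p))\le\Phi/(2p)$.

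Thus $\log\mathrm{vol}(K_t)$ never decreases, and it rises by at least $2$ in each step of the first kind. By induction,

$$K_p+2\sum_tw_tI_{x_t}\subseteq2Z.$$

The total rise is therefore at most $p\log2$, so at least $p/2$ steps are of the second kind. This gives $\sum_tw_t\ge1/16$. The required inclusion follows because $0\in K_p$. ∎

**Reduction to a finite pool.** Theorems 3.2 and 3.3 only become stronger when $p$ is replaced by the dimension of the essential span of $v$, and they are trivial if that dimension is zero. We may therefore assume that $\|\cdot\|$ is a norm.

Approximate $v$ in $L^1$ by its conditional expectation on a finite partition $\Omega_1,\dots,\Omega_N$. For a good enough approximation, the vectors $v_i=v(\Omega_i)$ satisfy $\sum_i|\tau\cdot v_i|\ge\|\tau\|/2$ for all $\tau$. So here and in App. A.3 we work with points $i=1,\dots,N$ and take $\|\tau\|=\sum_i|\tau\cdot v_i|$.

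**A partition for one task distribution.** Let $\pi$ be a finitely supported distribution on $\{\|\tau\|=1\}$. Lemma A.2, applied to the segments $[-\tau,\tau]$, gives unit tasks $\tau_1,\dots,\tau_p$ and weights of total at least $1/16$ such that

$$\sum_tw_t|\tau_t\cdot z|\le\mathbb E_\pi|\tau\cdot z|\qquad\text{for all }z\in\mathbb R^p.\tag{3}$$

Let $b=\min\{p,\lfloor\log_2Q\rfloor\}$. Split $\{1,\dots,p\}$ into $b$ nonempty blocks of size at most $2p/b$, and let $J(t)$ be the block containing $t$. Put $s_{it}=\mathrm{sign}(\tau_t\cdot v_i)$, with $\mathrm{sign}(0)=1$.

Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_p$, and label point $i$ by the $b$ votes

$$y_{iJ}=\mathrm{sign}\Big(\sum_{t\in J}\varepsilon_ts_{it}\Big).$$

Points with the same label form a cell, so there are at most $Q$ cells. The sign $\varepsilon_ty_{iJ(t)}$ is constant on each cell. Hence (3) gives

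$$\mathbb E_\pi\sum_S|\tau\cdot v(S)|\ \ge\ \sum_tw_t\sum_S|\tau_t\cdot v(S)|\ \ge\ \sum_{t,i}w_t\,|\tau_t\cdot v_i|\;\varepsilon_ts_{it}y_{iJ(t)}.$$

For $t\in J$, symmetry within the block and Khintchine's inequality give

$$\mathbb E[\varepsilon_ts_{it}y_{iJ}]=\frac1{|J|}\,\mathbb E\Big|\sum_{u\in J}\varepsilon_u\Big|\ge\frac1{\sqrt{3|J|}}\ge\sqrt{\frac b{6p}}.$$

So some choice of signs achieves $\mathbb E_\pi\sum_S|\tau\cdot v(S)|\ge\frac1{16}\sqrt{b/(6p)}\ge c\,\kappa(Q)$.

**All tasks.** There are finitely many partitions of the $N$ points into $Q$ cells. For any finite set of unit tasks, the minimax theorem now gives a distribution on partitions whose expected value is at least $c\,\kappa(Q)$ on each of them. By compactness of the simplex, one distribution works for all unit tasks. ∎

### A.3 Proof of Theorem 3.3

We need a sparsifier that is unbiased and whose individual steps are small.

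**Lemma A.3.** *Let $Z=\sum_xq(x)I_x$ be a body in $\mathbb R^p$, where $q$ is a distribution on a finite set and the $I_x$ are segments. Let $R\ge p$ be an integer. There is a random sequence $(x_t,w_t)_{t\le t^*}$, with $t^*$ a stopping time, such that:*

*(i) $\sum_tw_tI_{x_t}\supseteq Z/32$ almost surely.*

*(ii) $\mathbb E\,t^*\le16R$.*

*(iii) $0\le w_t\le2/R$ and $\mathbb E[w_t1\{x_t=x\}\mid\text{past}]=\delta_tq(x)$, where $\delta_t>0$ is determined by the past and $\sum_{t\le t^*}\delta_t=1$.*

*Proof.* Start from $K_0=Z/32$. At step $t$, let

$$\Phi_t=D_{K_{t-1}}(Z),\qquad u_t(x)=\frac{D_{K_{t-1}}(I_x)}{\Phi_t},\qquad\delta_t=\min\Big\{\frac1R,\ \frac1{\Phi_t},\ 1-\sum_{s<t}\delta_s\Big\}.$$

Since $\sum_xq(x)u_t(x)=1$, we can draw $x_t$ with probabilities $q(x)(1+u_t(x))/2$. Set

$$w_t=\frac{2\delta_t}{1+u_t(x_t)},\qquad K_t=(K_{t-1}+w_tI_{x_t})\ominus\frac{\delta_t}{16}Z.$$

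Stop when the $\delta_t$ sum to one. Property (iii) holds by construction, once we show that the process stops.

*Volume growth.* The variable $y_t=w_tD_{K_{t-1}}(I_{x_t})$ lies in $[0,2]$ and has conditional mean $\delta_t\Phi_t\le1$. By Lemma A.1(a) and (c), $K_t$ is a body and

$$\log\frac{\mathrm{vol}\,K_t}{\mathrm{vol}\,K_{t-1}}\ge\log(1+y_t)+\log\Big(1-\frac{\delta_t\Phi_t}8\Big)\ge\frac{y_t}2-\frac{\delta_t\Phi_t}4.$$

The right side has conditional mean $\delta_t\Phi_t/4$.

*Volume bound.* Freeze the process after it stops. By induction,

$$K_t+\frac1{16}\Big(\sum_{s\le t}\delta_s\Big)Z\ \subseteq\ Y_t\triangleq\frac Z{32}+\sum_{s\le t}w_sI_{x_s}.\tag{4}$$

Unbiasedness and $D_Z(Z)=p$ give $\mathbb E\,D_Z(Y_t)/p\le33/32$. Minkowski's first inequality and Jensen's inequality then yield

$$\mathbb E\log\frac{\mathrm{vol}\,K_t}{\mathrm{vol}\,K_0}\le p\;\mathbb E\log\frac{32\,D_Z(Y_t)}p\le p\log33.$$

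Comparing the two estimates and letting $t\to\infty$ gives $\mathbb E\sum_t\delta_t\Phi_t\le4p\log33<14p$.

So the expected number of steps with $\delta_t=1/\Phi_t$ is below $14p$. At most $R$ steps have $\delta_t=1/R$, and any other step is the last. This proves (ii).

Finally, $0\in K_{t^*}$, so (4) gives $Z/16\subseteq Z/32+\sum_tw_tI_{x_t}$. Subtracting support functions proves (i). ∎

**Drawing the cells.** Put $R=\lfloor m/65\rfloor$ and $Q=\lfloor\sqrt R\rfloor$. If $C_0$ is large enough, then $R\ge p$ and $Q\ge\max\{2,m^{1/3}\}$. Let $\nu$ be the distribution on partitions from App. A.2, and let $\lambda=c\,\kappa(Q)$ be its guarantee.

Let $q$ be the law of a pair $x$ consisting of a partition drawn from $\nu$ and an independent uniform index in $\{1,\dots,Q\}$. Let $S_x$ be the indexed cell, and put $I_x=Q\,[-v(S_x),v(S_x)]$. The support function of $\sum_xq(x)I_x$ is at least $\lambda\|\tau\|$. Lemma A.3 therefore gives

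$$\sum_tQw_t\,|\tau\cdot v(S_{x_t})|\ge\lambda\|\tau\|/32\qquad\text{for all }\tau.\tag{5}$$

**Bounding the use of each point.** Define the load of point $i$ by $\Lambda_i=\sum_tQw_t1\{i\in S_{x_t}\}$. Each summand lies in $[0,2/Q]$. It has conditional mean $\delta_t$, because $q(\{x:i\in S_x\})=1/Q$.

Let $\eta=Q/2\ge1$. Since $e^y\le1+2y$ on $[0,1]$, the conditional moment generating function of summand $t$ at $\eta$ is at most $e^{2\eta\delta_t}$. The resulting nonnegative supermartingale gives $\mathbb E\,e^{\eta\Lambda_i}\le e^{2\eta}$. Hence

$$\mathbb E\big[\Lambda_i1\{\Lambda_i>4\}\big]\le4\,\mathbb E\,e^{\eta(\Lambda_i-4)}\le4e^{-Q}.$$

Next, take an Auerbach basis $e_1,\dots,e_p$ for $\|\cdot\|$. This means that $\|e_k\|=1$ and that every coordinate of any $\tau$ has absolute value at most $\|\tau\|$. The numbers $\omega_i=\sum_k|e_k\cdot v_i|$ then satisfy

$$|\tau\cdot v_i|\le\omega_i\|\tau\|,\qquad\sum_i\omega_i=p.$$

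By Markov's inequality, with probability at least $1/2$ we have both

$$t^*\le64R\qquad\text{and}\qquad\sum_i\omega_i\Lambda_i1\{\Lambda_i>4\}\le16pe^{-Q}\le\lambda/64.\tag{6}$$

The last inequality holds for every $p$ once $C_0$ is large, because $\lambda\ge c/\sqrt p$ and $Q\ge\sqrt{C_0p/130}-1$. Fix an outcome satisfying (5) and (6).

**Removing overloaded points.** Define

$$\phi_t(i)=\tfrac14\,Qw_t\,1\{i\in S_{x_t},\ \Lambda_i\le4\}.$$

Then $\sum_t\phi_t\le1$. By (5), (6) and the triangle inequality,

$$\sum_t|\tau\cdot v(\phi_t)|\ge\frac14\Big(\frac\lambda{32}-\frac\lambda{64}\Big)\|\tau\|\ge c\,\kappa(m)\|\tau\|.$$

Adding the cell $1-\sum_t\phi_t$ gives at most $64R+1\le m$ cells. Pad with zero cells to obtain exactly $m$. ∎

### A.4 Proof of Theorem 3.1

Apply Algorithm 1 to the $m=C_0p$ cells of Theorem 3.3. Since $v(1)=0$, inequality (2) gives

$$\max_s\ \tau\cdot v(\psi_s)\ge\frac{c\,\kappa(m)}{4m}\|\tau\|\ge c\,\sigma_p\|\tau\|.$$

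A standard pool satisfies $\|\tau\|\ge|\tau|/\sqrt3$. The converse is therefore the case $n=1$ of part (b) below.

**Lemma A.4.** *For a design with $n\ge1$ domains on a standard pool, let $W(\tau)=\sum_j\max_s|\tau\cdot v(\psi_{j,s})|$.*

*(a) If $g$ is standard Gaussian in $\mathbb R^p$, then $\mathbb E\,W(g)\le C\sqrt{\log(en)}$.*

*(b) Some $\tau\ne0$ satisfies $W(\tau)\le Cn\sigma_p|\tau|$.*

*Proof.* Let $0\le\phi\le1$ have mass $a>0$, and let $u$ be a unit vector. Jensen's inequality gives

$$e^{t\,u\cdot v(\phi)/a}\le\frac1a\int e^{t\,u\cdot v}\,d\mu\le\frac{e^{t^2/2}}a.$$

Optimizing over $t>0$ shows that $|v(\phi)|\le h(a)\triangleq a\sqrt{2\log(e/a)}$. The function $h$ is increasing on $(0,1]$ and tends to $0$ at $0$. In particular, the curve of every ranking is continuous.

Consider an interval $[s_0,s_0+a]$ of a ranking. Let $\mathcal Z_k$ be the set of increments of $v(\psi_s)$ over its $2^k$ dyadic subintervals of level $k$. Every initial subinterval is, up to endpoints, a union of at most one dyadic interval from each level. Therefore

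$$\max_{z\in\mathcal Z_k}|z|\le2^{-k}\sqrt{k+1}\,h(a),\qquad\max_{s_0\le s\le s_0+a}|\tau\cdot v(\psi_s-\psi_{s_0})|\le\sum_{k\ge0}\max_{z\in\mathcal Z_k}|\tau\cdot z|.\tag{7}$$

(a) Apply (7) to the whole ranking of domain $j$, whose mass is $a_j$. The Gaussian maximal inequality bounds the expected contribution of level $k$ by $C(k+1)2^{-k}h(a_j)$. Summing over $k$ and $j$ and using concavity,

$$\mathbb E\,W(g)\le C\sum_jh(a_j)\le C\sqrt{\log(en)}.$$

(b) If $n>p/4$, the claim follows from (a), because $\mathbb E|g|\ge c\sqrt p$ and $\sqrt{\log(en)}\le C(n/p)\sqrt{\log p}$.

Suppose that $n\le p/4$. Cut ranking $j$ into $\lceil a_jp/4\rceil$ intervals of length at most $4/p$. There are at most $p/2$ intervals in all, so the subspace $E$ orthogonal to their increments has dimension $p'\ge p/2$.

Let $g$ now be standard Gaussian in $E$. Consider the event that

$$|g\cdot z|\le4\sqrt k\,|z|\quad\text{for every interval, every }k\ge1\text{ and every }z\in\mathcal Z_k.\tag{8}$$

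Each constraint of level $k$ fails with probability at most $e^{-8k}$. Šidák's inequality (1967) states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So (8) has probability at least

$$\prod_{k\ge1}(1-e^{-8k})^{2^kp/2}\ge e^{-p/1000}.$$

On the other hand, a Chernoff bound gives $\mathbb P(|g|^2\le p'/4)\le(e^{3/4}/4)^{p'/2}\le e^{-p/10}$. Hence some $\tau\in E$ satisfies (8) and has $|\tau|\ge\sqrt{p/8}$.

For this $\tau$, the value $\tau\cdot v(\psi_{j,s})$ vanishes at every cut point. By (7) and (8),

$$W(\tau)\le Cn\,h(4/p)\le Cn\sqrt{\log p}/p\le Cn\sigma_p|\tau|.\qquad∎$$

### A.5 Proof of Theorem 4.1

**Part (a).** Discard domains of zero mass. Let $a_j=\mu(d_j)$ and $\bar v_j=v(d_j)/a_j$. For a task $\tau$, define the between-domain and within-domain terms

$$\beta=\sum_ja_j|\tau\cdot\bar v_j|,\qquad U_j=\int d_j\,|\tau\cdot(v-\bar v_j)|\,d\mu.$$

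Then $\|\tau\|\le\beta+\sum_jU_j$.

Domain $j$ is itself a pool, with measure $d_j\mu/a_j$ and vectors $v-\bar v_j$. For a ranking $(\chi_{j,t})_{0\le t\le1}$ of this pool, put

$$A_j=\max_t\int\chi_{j,t}\,d_j\;\tau\cdot(v-\bar v_j)\,d\mu\ \ge0.$$

Theorem 3.1 provides a ranking with $A_j\ge c\,\sigma_pU_j$ for all $\tau$. Theorem 3.2 with $Q=2$, followed by (2), provides a random ranking with $\mathbb EA_j\ge c\,U_j/\sqrt p$ for all $\tau$.

In either case, rank $d_j$ as follows. At quota $ua_j$, select

$$\tfrac\rho2\,\chi_{j,2u/\rho}\,d_j\quad\text{if }0\le u\le\rho/2,\qquad\qquad u\,d_j\quad\text{if }\rho/2\le u\le1.$$

A mixing ratio corresponds to shares $u_j\in[0,1]$ with $\sum_ju_ja_j=\rho$. We compare two choices of shares.

*First choice.* Let $P=\{j:\tau\cdot\bar v_j>0\}$ and

$$u_j=\rho+\frac\rho2\Big(1\{j\in P\}-\sum_{i\in P}a_i\Big)\in[\rho/2,\,3\rho/2].$$

Since $\sum_ja_j\bar v_j=0$, the gain is $\beta/4$.

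*Second choice.* Split the domains into two groups of mass at least $1/3$ each. To do so, use a single domain of mass at least $1/3$ as one group if there is one, and otherwise add domains until their mass reaches $1/3$.

In the group with the larger sum of the $A_j$, choose shares $u_j\le\rho/2$ that attain each $A_j$. Give the other group the common share that fills the budget, which lies in $[\rho/2,3\rho]\subseteq[\rho/2,1]$. The centered vectors contribute at least $\frac14\sum_jA_j$ to the gain, and the domain means contribute at least $-3\beta$.

Averaging the two choices with weights $13/14$ and $1/14$ gives

$$\mathrm{MIX}(\tau)\ge\frac1{56}\Big(\beta+\sum_jA_j\Big).$$

This is at least $c\,\sigma_p\|\tau\|$ for the deterministic rankings. Its expectation is at least $c\|\tau\|/\sqrt p$ for the random ones. Both claims now follow from (1).

**Part (b).** Take $n$ disjoint domains of mass $1/n$. Place a copy of a standard pool, of mass $\epsilon=\min\{\rho,1/n\}$, inside the first domain, and set $v=0$ elsewhere. Selecting every point with $\tau\cdot v>0$ and filling the budget with points of zero influence gives

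$$\mathrm{OPT}(\tau)=\frac{\|\tau\|}{2\rho}\ge\frac{\epsilon|\tau|}{2\sqrt3\,\rho}.\tag{9}$$

Restrict any design to the standard part and reparameterize each ranking by its mass there. This gives a design on the standard pool, whose function $W$ from Lemma A.4 satisfies

$$\mathrm{MIX}(\tau)\le\epsilon\,W(\tau)/\rho.\tag{10}$$

Here the restricted design has one domain. Lemma A.4(b), together with (9) and (10), gives the bound $C\sigma_p$.

If random rankings secure $\lambda$ in expectation, average their guarantee over an independent standard Gaussian task $g$. Lemma A.4(a) then gives $\lambda\,\mathbb E|g|\le C$, so $\lambda\le C/\sqrt p$. ∎

### A.6 Proof of Theorem 4.2

**Part (a).** With uniform rankings, let $d^+$ be the sum of the domains satisfying $\tau\cdot v(d_j)>0$. The selection $\rho(1+d^+-\mu(d^+))$ comes from a feasible ratio, so

$$\mathrm{MIX}(\tau)\ge\frac12\sum_j|\tau\cdot v(d_j)|.$$

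By (1), using the cells of Theorem 3.2 as domains proves the claim for random designs. Using the cells of Theorem 3.3 proves the deterministic claim for $n\ge C_0p$, since then $\kappa(n+p)\le\sqrt2\,\kappa(n)$.

Now let $2\le n<m=C_0p$, and take the cells $\phi_1,\dots,\phi_m$ of Theorem 3.3. Distribute $\rho\phi_1,\dots,\rho\phi_m$ among the first $n-1$ domains, with at most $\ell=\lceil m/(n-1)\rceil\le4m/n$ cells in each. Rank these domains by Algorithm 1. Let the last domain be the constant function $1-\rho$, ranked uniformly.

The first $n-1$ domains have total mass $\rho$. The last has mass at least $\rho$ and contributes zero gain at every quota. The first $n-1$ quotas can therefore be optimized independently. Summing (2) and using $\sum_{j<n}v(d_j)=0$,

$$\mathrm{MIX}(\tau)\ge\frac1{4\ell}\sum_i|\tau\cdot v(\phi_i)|\ge c\,\frac np\,\kappa(m)\|\tau\|\ge c\rho\,\lambda_{n,p}\,\mathrm{OPT}(\tau).$$

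**Part (b).** Use the pool from App. A.5(b). Inequalities (9) and (10) hold for every design, and the restricted design now has at most $n$ domains.

Averaging over a Gaussian task and applying Lemma A.4(a) bounds every guarantee, random or deterministic, by $C\sqrt{\log(en)/p}$. No guarantee exceeds $1$, so each is at most $C\kappa(n)$. This proves the claim for random designs, and also the deterministic claim for $n\ge p$.

For $n<p$, Lemma A.4(b) gives the bound $Cn\sigma_p\le C\lambda_{n,p}$. ∎
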